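# The Price of an Adversary in Linear Bandits Is $d^{1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing a network path and a DNN partition from end-to-end feedback is a linear bandit problem. Its reward vector is fixed in a benign network and changes arbitrarily under attack. How much harder can an adversary make learning on the *same* action set? Worst-case bounds leave room for a factor of $\sqrt d$ in dimension $d$. We show that the largest possible factor is $d^{1/4}$, up to logarithms. For every compact action set in $\mathbb R^d$ and every horizon $T\gtrsim d^5$, the minimax regret against an adaptive adversary is at most $O(\log^{3/2}T)$ times the geometric mean of $d\sqrt T$ and the stochastic minimax regret. The proof introduces a penalized Gaussian width, which bounds stochastic regret from below and controls the regret of a new algorithm, D-FTPL. We then construct action sets on which an oblivious adversary attains the geometric mean, up to logarithms, across the whole range of stochastic regret from $\sqrt{dT}$ to $d\sqrt T$.

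## 1 Introduction

A mobile device can speed up DNN inference by spreading the layers of a model over the nodes of a network path. The resulting delay is linear in the inverse speeds of the nodes and links. These speeds are unknown, and an attacker may interfere with them. Huang, Zhang and Xu [1] therefore model the task as a linear bandit with both stochastic and adversarial uncertainty. Their regret guarantee is weaker than the one available without attacks. This raises a question that applies to every linear bandit: how much of the loss caused by an adversary is unavoidable?

Worst-case theory does not answer it. On the hardest action sets in $\mathbb R^d$, both stochastic and adversarial regret are $\tilde\Theta(d\sqrt T)$ [2]–[5]. A particular network and DNN determine a particular action set, however, whose stochastic regret may be as small as $\sqrt{dT}$. The worst-case bounds allow an adversary to erase this entire advantage.

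Comparing the two regimes on an arbitrary action set involves three difficulties. **First**, a stochastic algorithm may discard actions or rely on old estimates, so it cannot simply be run against an adversary. **Second**, the actions that are affordable for exploration depend on past rewards, so the adversary controls the covariance of the estimation error. **Third**, an easy action set can have exponentially many well-separated actions, so counting actions loses too much.

Let $R^{\rm sto}_T\le R^{\rm obl}_T\le R^{\rm ada}_T$ denote the minimax regrets against stochastic, oblivious and adaptive environments. Our contributions are as follows.

- We define a penalized Gaussian width $\kappa_T$ of the action set and show that stochastic regret is $\Omega(\kappa_T\sqrt T)$.
- We give an algorithm with regret $\tilde O(\sqrt{d(1+\kappa_T)T})$ against adaptive adversaries. Consequently, for **every** action set and $T\gtrsim d^5$,
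$$R^{\rm ada}_T\le \tilde O\Big(\sqrt{d\sqrt T\cdot R^{\rm sto}_T}\Big)\le \tilde O(d^{1/4})\,R^{\rm sto}_T .$$
- We show that both bounds on $R^{\rm ada}_T$ are optimal up to logarithms, already for oblivious adversaries.

**Table 1.** Largest adversarial regret over action sets with stochastic regret $d^s\sqrt T$, for $1/2\le s\le1$. Logarithms are omitted.

| | Adversarial regret | Largest ratio to stochastic regret |
|---|---|---|
| Upper bound from [4]–[6] | $d\sqrt T$ | $d^{1/2}$ |
| Upper bound, Theorem 1 | $d^{(1+s)/2}\sqrt T$ | $d^{1/4}$ |
| Lower bound, Theorem 2 | $d^{(1+s)/2}\sqrt T$ | $d^{1/4}$ |

## 2 Related Work

**Collaborative Edge Inference.** The algorithm of [1] selects paths with blocked EXP3 and partitions with LinUCB. Its stated regret, including switching costs, is $O(T^{3/4}\sqrt{\log T})$. The blocking reduction that we use for switching costs is from [7]. The multi-armed rates with switching costs were determined up to logarithms in [8] and up to constants in [9].

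**Stochastic and Adversarial Bandits.** Exponential weights achieve $O(\sqrt{dT\log|\mathcal X|})$ on a finite action set $\mathcal X$ [4], [5]. Special families have been studied separately, including $\ell_p$ balls [10], paths in acyclic graphs [11] and $m$-sets [12]. The closest general comparison is by Foster, Rakhlin, Sekhari and Sridharan [6]. They show that, for convex model classes, one complexity measure governs both regimes up to a factor depending on $\log|\mathcal X|$. For linear bandits the resulting gap is $\sqrt{\log|\mathcal X|}$, which can be $\sqrt d$.

**Techniques.** Gaussian widths and gap-weighted designs give stochastic upper bounds in [13], and our Lemma 3 follows that approach. Our width is a penalized analogue of the critical dimension in Dvoretzky's theorem [14]. Proposition 2 uses the information bound on selection bias of [15].

D-FTPL draws on Gaussian smoothing [16], random playouts [17], and the use of barriers and bonuses to cancel estimation error [5], [18]. Its schedule is a binary counter, as in [19]. Wei [20] recently obtained $\sqrt T$ regret for linear bandits with a perturbed-leader method. What is new here is a design step whose covariance increments have affine upper bounds. Each increment then defines a stochastic instance on the same action set.

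## 3 System Model

### 3.1 Problem Formulation

Let $\mathcal X$ be a compact set spanning $\mathbb R^d$, with $d\ge2$. Write
$$\|\theta\|_{\mathcal X}=\max_{x\in\mathcal X}|\langle\theta,x\rangle|,\qquad \Theta=\{\theta:\|\theta\|_{\mathcal X}\le1\},\qquad \|v\|_*=\max_{\theta\in\Theta}\langle\theta,v\rangle .$$
In round $t$, the environment chooses $\theta^t\in\Theta$ and the learner simultaneously chooses $x^t\in\mathcal X$. The learner observes $r^t=\langle\theta^t,x^t\rangle+\xi^t$, where the $\xi^t$ are independent standard Gaussians. The regret is
$$\mathbb E\Big[\max_{x\in\mathcal X}\sum_{t=1}^T\langle\theta^t,x-x^t\rangle\Big].$$

A *stochastic* environment uses one fixed $\theta\in\Theta$. An *oblivious* adversary fixes the whole sequence in advance. An *adaptive* adversary may use all past actions and observations. The corresponding minimax regrets are $R^{\rm sto}_T$, $R^{\rm obl}_T$ and $R^{\rm ada}_T$. Our upper bounds also apply to noiseless feedback, since the learner can add noise itself.

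For a fixed DNN, the model of [1] is a special case. Give each path its own block of coordinates, and let an action place its feature vector in the block of its path. Attacking a path sets that block of $\theta^t$ to zero.

Throughout, $\ell=\lceil\log_2T\rceil+1$, $\|u\|_A^2=u^\top Au$, and all implicit constants are universal. For a distribution $p$, let $m(p)=\mathbb E_p[x]$ and $M(p)=\mathbb E_p[xx^\top]$.

We use the Kiefer–Wolfowitz theorem [21, Theorem 21.1]: a compact set spanning an $r$-dimensional space carries a distribution $p$, supported on at most $r(r+1)/2$ points, such that $x^\top M(p)^{-1}x\le r$ on the set. Equality holds on the support, since the average is $r$. Let $p_0$ be this distribution for $\mathcal X$, and let $M_0=M(p_0)$.

**Objective.** We seek the best upper bound on $R^{\rm ada}_T$ in terms of $R^{\rm sto}_T$, $d$ and $T$ alone.

## 4 Structural Results of Stochastic Learning

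We need two lower bounds that hold on every action set. The first is a standard change-of-measure argument.

**Proposition 1.** *If $T\ge d$, then $R^{\rm sto}_T\ge\sqrt{dT}/50$.*

*Proof.* Let $\epsilon=\frac17\sqrt{d/T}$, draw $z\sim p_0$, and set $\theta_z=\epsilon M_0^{-1}z/d$. Then $\|\theta_z\|_{\mathcal X}=\langle\theta_z,z\rangle=\epsilon$, and $\mathbb E_z\langle\theta_z,x\rangle^2\le\epsilon^2/d$ for each $x\in\mathcal X$.

Let $P_z$ and $P_0$ be the laws of the history under $\theta_z$ and $0$. The chain rule gives $\mathbb E_z\mathrm{KL}(P_0\|P_z)\le T\epsilon^2/(2d)$. By Pinsker's inequality, their average total variation distance is at most $1/14$. The learner's mean reward per round is therefore at most $\epsilon/\sqrt d+\epsilon/7$. Its regret is at least $(6/7-1/\sqrt2)\epsilon T\ge\sqrt{dT}/50$. ∎

The second bound depends on the geometry of $\mathcal X$. Let $D\succeq0$ be a matrix and $\lambda(x)=\lambda_0+\langle v,x\rangle$ an affine function. Call the pair $(D,\lambda)$ *admissible* if
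$$x^\top Dx\le\lambda(x)\quad\text{for all }x\in\mathcal X,\qquad |\lambda_0|+\|v\|_{\mathcal X}\le\sqrt T/2 .$$
We call $|\lambda_0|+\|v\|_{\mathcal X}$ the *size* of $\lambda$. The *penalized Gaussian width* is
$$\kappa_T=\sup_{(D,\lambda)\text{ admissible}}\ \mathbb E_{Z\sim N(0,D)}\max_{x\in\mathcal X}\big[\langle Z,x\rangle-\lambda(x)\big].\tag{1}$$

Completing the square gives $\kappa_T\le d/4$. Since $\mathbb Ee^{2(\langle Z,x\rangle-\lambda(x))}\le1$ for each $x$, we also have $\kappa_T\le\frac12\ln|\mathcal X|$. The penalty is required to be affine so that a stochastic environment can include it in the rewards.

**Proposition 2.** $\ \kappa_T\sqrt T\le R^{\rm sto}_T+16d^2$.

*Proof.* Fix a learner and an admissible pair. Draw $Z\sim N(0,D)$ and run the learner on $\theta=(Z-v)/\sqrt T$, ignoring for now the constraint $\theta\in\Theta$.

Let $I$ be the mutual information between $Z$ and the history. Given any past, $Z$ is Gaussian with covariance at most $D$. Hence
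$$I\le\sum_t\mathbb E\,\tfrac12\ln\big(1+(x^t)^\top Dx^t/T\big)\le\frac1{2T}\sum_t\mathbb E\lambda(x^t).$$
For fixed $x$ we have $\mathbb E\exp(\langle Z,x\rangle-\lambda(x)/2)\le1$. The Donsker–Varadhan inequality then gives $\mathbb E[\langle Z,x^t\rangle-\lambda(x^t)/2]\le I$. Summing over $t$,
$$\sum_t\mathbb E\big[\langle Z,x^t\rangle-\lambda(x^t)\big]\le TI-\tfrac12\sum_t\mathbb E\lambda(x^t)\le0 .$$
The constant $\lambda_0$ cancels in the regret. So the regret, averaged over $Z$, is at least $\sqrt T\,\mathbb E\max_x[\langle Z,x\rangle-\lambda(x)]$.

It remains to bound the contribution of $\theta\notin\Theta$. Write $Z=D^{1/2}G$ with $G\sim N(0,I_d)$, and put $Y=2\|Z\|_{\mathcal X}/\sqrt T$. Admissibility gives $Y^2\le2\|G\|^2/\sqrt T$ and $\|\theta\|_{\mathcal X}\le(1+Y)/2$. If $\theta\notin\Theta$, then $Y>1$ and the regret is at most $2TY^4\le8\|G\|^4$. Finally, $\mathbb E\|G\|^4=d(d+2)\le2d^2$. ∎

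## 5 Learning Under Adversarial Rewards

### 5.1 Exploration with Affine Variance Bounds

The estimator $M(p)^{-1}x^tr^t$ has covariance of order $M(p)^{-1}$. We maintain an increasing upper bound $C$ on these matrices.

Let $\varphi(s)=s-1-\ln s$ for $0<s\le1$, with $\varphi(s)=0$ for $s\ge1$ and $\varphi(0)=\infty$. Given $C\succ0$, a target mean $\mu$ and a weight $\alpha>0$, the *design step* solves
$$\min_p\ \|m(p)-\mu\|_*+\alpha\operatorname{tr}\varphi\big(C^{1/2}M(p)C^{1/2}\big).\tag{2}$$
The first term is the most reward that can be lost by missing the target. The second charges only for directions in which the variance exceeds the current bound.

The step returns three objects:

- a minimizer $p$;
- a subgradient $w$ of $\|\cdot\|_*$ at $m(p)-\mu$ that certifies optimality in (2);
- the matrix $C'=C+C^{1/2}(S^{-1}-I)_+C^{1/2}$, where $S=C^{1/2}M(p)C^{1/2}$ and the positive part is applied to eigenvalues.

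### 5.2 D-FTPL Algorithm

D-FTPL stands for Design-based Follow the Perturbed Leader. Its parameters are
$$\kappa=\max\{1,\kappa_T\},\qquad \alpha=\sqrt{\kappa\ell T/d},\qquad a=\alpha/(2\ell),\qquad n=\lceil T/(d\ell)\rceil .$$
Let $\nu(j)$ be the largest power of two dividing $j$. The algorithm keeps an affine score $L$ on $\mathcal X$ and a perturbation covariance $\Omega$.

**Algorithm 1: D-FTPL**

Initialize $C^0=M_0^{-1}$, $\lambda^0\equiv d$, $L\equiv\alpha d$, $\Omega=0$, $\bar C_0=0$ and $\bar\lambda_0\equiv0$. Round 1 starts epoch 1. For $t=1,\dots,T$, with $j$ denoting the current epoch:

1. If epoch $j$ starts in this round, set $\bar C_j=C^{t-1}$ and $\bar\lambda_j=\lambda^{t-1}$. Put $D_j=\bar C_j-\bar C_{j-\nu(j)}$ and $\pi_j=\bar\lambda_j-\bar\lambda_{j-\nu(j)}$, and update
$$\Omega\leftarrow\Omega+80n\nu(j)D_j,\qquad L\leftarrow L-a\pi_j .$$
2. Update $\Omega\leftarrow\Omega-40\bar C_j$, and compute $\mu^t=\mathbb E_{Z\sim N(0,\Omega)}\arg\max_{x\in\mathcal X}[L(x)+\langle Z,x\rangle]$.
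3. Apply the design step to $(C^{t-1},\mu^t)$ to obtain $(p^t,w^t,C^t)$. With $m^t=m(p^t)$ and $\delta^t=\ln(\det C^t/\det C^{t-1})$, set
$$\lambda^t(x)=\lambda^{t-1}(x)+\delta^t+\langle w^t,x-m^t\rangle/\alpha .$$
4. Play $x^t\sim p^t$. If $C^t\preceq2\bar C_j$, set $\hat\theta^t=M(p^t)^{-1}x^tr^t$. Otherwise set $\hat\theta^t=0$ and call the round *skipped*.
5. Update $L\leftarrow L+\langle\hat\theta^t,\cdot\rangle+\alpha(\lambda^t-\lambda^{t-1})$.
6. End the epoch if this round was skipped or the epoch has lasted $n$ rounds.

**Perturbation.** Step 2 removes some Gaussian noise in each round. The resulting drop in the expected maximum score pays for the variance of that round's estimate.

**Refill.** Step 1 adds fresh noise together with an affine penalty that dominates a multiple of its variance. Definition (1) bounds the cost. The binary schedule penalizes each increment of $C^t$ at most $\ell$ times.

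**Bonus.** Step 5 repays these penalties in advance. Its cost telescopes into a log-determinant.

### 5.3 Regret Analysis

Two lemmas describe the design step and the removal of noise. The proofs of all lemmas and theorems are in the Appendix.

**Lemma 1.** *The design step is well defined. Let $m=m(p)$ and $\delta=\ln(\det C'/\det C)$. Then $C'\succeq C$, $C'\succeq M(p)^{-1}$, $w\in\Theta$, $\langle w,m-\mu\rangle=\|m-\mu\|_*$, and*
$$x^\top(C'-C)x\le\delta+\langle w,x-m\rangle/\alpha\qquad\text{for all }x\in\mathcal X .$$

Define the potential $\Psi_\Omega(L)=\mathbb E_{Z\sim N(0,\Omega)}\max_{x\in\mathcal X}[L(x)+\langle Z,x\rangle]$.

**Lemma 2.** *Let $\Omega\succ0$ and $C\succeq0$ satisfy $\operatorname{tr}(\Omega^{-1}C)\le1/4$, and let $q\ge1$. Let $u$ be a random vector with $\mathbb Euu^\top\preceq C$, $\|u\|_{\Omega^{-1}}\le1/q$ and $\|u\|_{\mathcal X}\le U$. If $\mu$ is the expected maximizer in $\Psi_\Omega(L)$, then*
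$$\mathbb E\,\Psi_\Omega(L+\langle u,\cdot\rangle)\le\Psi_{\Omega+4C}(L)+\langle\mathbb Eu,\mu\rangle+2^{1-q}U .$$

These lead to the main result.

**Theorem 1.** *There are universal constants $c,c_0$ such that the following holds for every compact $\mathcal X$ spanning $\mathbb R^d$ and every $T\ge c_0d^5$. Against every adaptive adversary, D-FTPL has regret at most $c\,\ell^{3/2}\sqrt{d\kappa T}$. Moreover,*
$$R^{\rm ada}_T\le c\,\ell^{3/2}\sqrt{d\sqrt T\cdot R^{\rm sto}_T}\qquad\text{and}\qquad R^{\rm ada}_T\le c\,\ell^{3/2}d^{1/4}R^{\rm sto}_T .\tag{3}$$

Up to logarithms, the first statement replaces $\log|\mathcal X|$ in the classical bound by $\kappa$. Inequality (3) has two further consequences.

- Stochastic regret $\Gamma\sqrt T$ implies adversarial regret $\tilde O(\Gamma^{3/2}\sqrt T)$, because $d=O(\Gamma^2)$ by Proposition 1.
- Any lower bound $A\sqrt T$ against adaptive adversaries implies a stochastic lower bound $\tilde\Omega(A^2\sqrt T/d)$. In particular, the action sets with regret $\tilde\Theta(d\sqrt T)$ are the same in all three regimes.

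The result also carries over to the switching costs considered in [1].

**Corollary 1.** *Suppose $R^{\rm sto}_N\le\Gamma\sqrt N$ for all $N$, and each change of action costs at most $\tau>0$. Let $B=\lceil(\tau^2T/(d\Gamma))^{1/3}\rceil$, and assume $\lfloor T/B\rfloor\ge c_0d^5$. Against oblivious adversaries, one can achieve regret plus switching cost*
$$O\big(\ell^{3/2}\big[\sqrt{d\Gamma T}+(\tau d\Gamma)^{1/3}T^{2/3}\big]\big).$$

*Proof.* Hold each action for $B$ rounds, as in [7]. Give D-FTPL the average observation, with added noise to restore unit variance. By (3), the total is at most $O(\ell^{3/2}\sqrt{d\Gamma TB})+2B+\tau T/B$. ∎

## 6 Tightness Results

### 6.1 Construction

Fix integers $k,b\ge2$ and $h\ge1$, and let $J=b^h$ and $d=Jk$. Divide the coordinates into $J$ consecutive blocks of size $k$. Regard the blocks as the leaves of a complete $b$-ary tree, and identify each node $I$ with the set of coordinates below it.

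Let $\mathcal R(j)$ consist of the right siblings of leaf $j$ and of its ancestors. These nodes number at most $bh$ and partition the coordinates after block $j$. A *probe* on $I$ is a vector $\pm|I|e_i$ with $i\in I$.

For $j\le J$, let $F_j$ be the set of vectors that have

- entries $\pm1$ in all blocks before $j$;
- exactly one zero in block $j$, and entries $\pm1$ elsewhere in that block;
- a probe on each $I\in\mathcal R(j)$.

Let $F_{J+1}=\{\pm1\}^d$ and $\mathcal X_{k,b,h}=F_1\cup\dots\cup F_{J+1}$.

Under a fixed reward vector, consider the first block with a coordinate of nearly zero reward. Zeroing that coordinate is cheap and gives access to informative probes on all later blocks. Thus only one block is hard at any given accuracy. An adversary can make the blocks hard one after another.

### 6.2 Performance Comparison

The stochastic upper bound uses the following criterion. Write $\Delta_\vartheta(x)=\max_{y\in\mathcal X}\langle\vartheta,y-x\rangle$.

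**Lemma 3.** *Let $\mathcal X$ be finite, $T\ge2$ and $\Gamma\ge1$. Suppose that for every $\vartheta\in\mathbb R^d$ and $\epsilon>0$ there are nonempty sets $S_1,S_2\subseteq\mathcal X$ such that:*

1. *$\dim(\operatorname{span}S_i)\ln(|S_i|T)\le\Gamma^2$ for $i=1,2$;*
2. *every $x\in\mathcal X$ with $\Delta_\vartheta(x)\le\epsilon$ is a linear combination $\sum_{s\in S_1\cup S_2}c_ss$ whose cost $\sum_s|c_s|(\Delta_\vartheta(s)+\epsilon)$ is at most $20\epsilon$.*

*Then $R^{\rm sto}_T=O(\Gamma\sqrt T+d^2\ell^2)$.*

**Theorem 2.** *On $\mathcal X_{k,b,h}$, for every $T\ge(2d)^{2h+5}$,*
$$R^{\rm sto}_T=O\Big(\sqrt{(k^2+bhd\ell)\,T}\Big)\qquad\text{and}\qquad R^{\rm obl}_T\ge\tfrac16\sqrt{dkT}.$$

Take $b=2$ and $J\le k$, so that $k$ ranges from $\sqrt d$ to $d/2$. Then $R^{\rm sto}_T=O(\ell k\sqrt T)$, and hence
$$R^{\rm obl}_T=\Omega\Big(\ell^{-1/2}\sqrt{d\sqrt T\cdot R^{\rm sto}_T}\Big).$$
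For $J=k$, the ratio $R^{\rm obl}_T/R^{\rm sto}_T$ is $\Omega(d^{1/4}/\ell)$. Both inequalities in (3) are therefore tight up to logarithms. At the smallest permitted horizon, $\ell=O(\log^2d)$.

The exponent $1/4$ is also approached at polynomial horizons. For fixed $h$ and $k=J$, the ratio is $\tilde\Omega(d^{1/4-1/(4h)})$ at $T=(2d)^{2h+5}$.

## 7 Conclusion

On any action set, adversarial regret is at most the geometric mean of stochastic regret and $d\sqrt T$, up to logarithms, and this relation cannot be improved. The largest price of an adversary is thus $d^{1/4}$.

The comparison requires $T\gtrsim d^5$, and we do not claim that the design step is efficient on implicitly described action sets. The extremal sets are abstract constructions, so particular networks may have a smaller price.

## Appendix

### Proof of Lemma 1

The pairs $(m(p),M(p))$ form the compact convex hull of $\{(x,xx^\top):x\in\mathcal X\}$. The objective in (2) is convex and lower semicontinuous on this set, and it is finite at $p_0$. So a minimizer exists, and $M=M(p)$ is positive definite.

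The function $\varphi$ is continuously differentiable on $(0,\infty)$, with $\varphi'(s)=-(1/s-1)_+$. Hence the gradient of the trace in (2) with respect to $M$ is $-(C'-C)$. First-order optimality gives a subgradient $w$ of the norm such that
$$\langle w,x-m\rangle-\alpha\operatorname{tr}\big((C'-C)(xx^\top-M)\big)\ge0\qquad\text{for all }x\in\mathcal X .$$
Every such subgradient lies in $\Theta$ and satisfies $\langle w,m-\mu\rangle=\|m-\mu\|_*$.

If $s_i$ are the eigenvalues of $S$, then
$$\operatorname{tr}((C'-C)M)=\sum_i(1-s_i)_+\le\sum_i(\ln(1/s_i))_+=\delta .$$
This proves the affine bound. Finally, $I+(S^{-1}-I)_+$ dominates both $I$ and $S^{-1}$. Conjugating by $C^{1/2}$ gives $C'\succeq C$ and $C'\succeq M^{-1}$. ∎

### Proof of Lemma 2

The function $f(z)=\max_x[L(x)+\langle z,x\rangle]$ is convex, with subgradients in $\operatorname{conv}\mathcal X$. By mollifying and passing to the limit, we may assume it is smooth with bounded Hessian. Let $\phi_\Omega$ be the density of $N(0,\Omega)$. The function $v\mapsto\mathbb Ef(v+Z)$ has gradient $\mu$ at zero and Hessian
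$$H_\Omega(v)=\int\nabla^2f(z)\,\phi_\Omega(z-v)\,dz .$$
Gaussian integration by parts gives, for every $v$,
$$u^\top H_\Omega(v)u=\mathbb E_Z\big[\langle\nabla f(v+Z),u\rangle\,\langle u,\Omega^{-1}Z\rangle\big]\le U .$$

Fix $s\in[0,1]$ and let $\rho(z)=\phi_\Omega(z-su)/\phi_\Omega(z)$. We have $\rho\le2+2^{1-q}\rho^q$, and
$$\rho(z)^q\phi_\Omega(z)=e^{q(q-1)s^2\|u\|^2_{\Omega^{-1}}/2}\,\phi_\Omega(z-qsu)\le2\phi_\Omega(z-qsu).$$
Since $\nabla^2f\succeq0$, it follows that $u^\top H_\Omega(su)u\le2u^\top H_\Omega(0)u+2^{2-q}U$. Taylor's formula now yields
$$\mathbb E\,\Psi_\Omega(L+\langle u,\cdot\rangle)\le\Psi_\Omega(L)+\langle\mathbb Eu,\mu\rangle+\operatorname{tr}(CH_\Omega(0))+2^{1-q}U .$$

For $0\le s\le4$ we have, pointwise,
$$\phi_{\Omega+sC}\ge\det(I+s\Omega^{-1}C)^{-1/2}\phi_\Omega\ge e^{-1/2}\phi_\Omega\ge\phi_\Omega/2 .$$
The heat equation therefore gives
$$\Psi_{\Omega+4C}(L)-\Psi_\Omega(L)=\frac12\int_0^4\operatorname{tr}(CH_{\Omega+sC}(0))\,ds\ge\operatorname{tr}(CH_\Omega(0)).$$
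Combining this with the Taylor bound proves the lemma. ∎

### Proof of Theorem 1

By choosing $c_0$ large, we may assume that $T/(d^4\ell^8)$ exceeds any given constant. Note that $1\le\kappa\le d$.

Replace $\xi^t$ by $\xi^t\mathbf 1\{|\xi^t|\le2\sqrt\ell\}$. This changes the run with probability at most $1/T$, so it changes the regret by at most $4$. The noise remains centered. We now have $|r^t|\le3\sqrt\ell$, and the conditional second moment of $r^t$ is at most $2$.

**Step 1: Growth of the variance bound.** By Lemma 1, on $\mathcal X$,
$$x^\top C^0x\le\lambda^0(x),\qquad 0\le x^\top(C^t-C^{t-1})x\le\lambda^t(x)-\lambda^{t-1}(x).\tag{4}$$
Let $y=\frac1d\sum_t\delta^t=\frac1d\ln\det(M_0C^T)$. Summing (4) gives $x^\top C^Tx\le d+dy+2T/\alpha$. Averaging over $p_0$ and applying the AM–GM inequality,
$$e^y\le\operatorname{tr}(M_0C^T)/d\le1+y+T .$$
Since $1+y\le e^y/2$ for $y\ge2$, this forces $y\le\ln(2T)$. Therefore
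$$\sum_t\delta^t\le d\ell\ln2,\qquad \max_{t,x}x^\top C^tx\le3\sqrt{dT}.\tag{5}$$

The determinant at least doubles over an epoch that contains a skipped round. So at most $d\ell$ rounds are skipped. The number $N$ of epochs is at most $2d\ell+1$, and $nN\le6T$.

**Step 2: The binary schedule.** Deleting the lowest nonzero binary digit of $i$ repeatedly shows that
$$\bar C_i=\sum_{j:\ j\le i<j+\nu(j)}D_j .$$
Hence $\sum_{i\le j}\nu(i)D_i\succeq\sum_{i\le j}\bar C_i$. Epoch $i$ removes at most $40n\bar C_i$ from $\Omega$. Thus, after the refill and throughout epoch $j$,
$$\Omega\succeq40n\bar C_j\succ0.\tag{6}$$

Let $P=a\sum_j\pi_j$ be the total penalty. For each value of $\nu(j)$, the index ranges $(j-\nu(j),j]$ are disjoint, and there are at most $\ell$ such values. Since $\lambda^t(x)$ is nonnegative and nondecreasing in $t$,
$$P\le a\ell\lambda^T=\alpha\lambda^T/2\ \text{ on }\mathcal X,\qquad \sum_{j\le N}\nu(j)\le N\ell.\tag{7}$$

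**Step 3: Cost of the refills.** Put $s=80n\nu(j)$. By (4), $x^\top D_jx\le\pi_j(x)$. The function $\pi_j$ collects the increments of at most $n\nu(j)$ rounds, and possibly $\lambda^0$. Its size is therefore at most $2d\ell+2n\nu(j)/\alpha$.

We have $a^2\le\kappa n/4$ and $a^2/\alpha\le\sqrt T$. So the size of $(a^2/s)\pi_j$ is at most $d^2\ell+\sqrt T/40\le\sqrt T/2$, and the pair $(a^2/s)(D_j,\pi_j)$ is admissible. Rescaling (1) gives
$$\mathbb E_{Z\sim N(0,sD_j)}\max_x[\langle Z,x\rangle-a\pi_j(x)]\le\kappa s/a .$$
By subadditivity of the maximum, $\Psi_{\Omega+sD_j}(L-a\pi_j)\le\Psi_\Omega(L)+\kappa s/a$ for every $L$. By (7), all refills together raise the potential by at most
$$K:=480\,\kappa T\ell/a=960\,\ell^{3/2}\sqrt{d\kappa T}.$$

**Step 4: One round.** Condition on the past and on $\theta^t$. Whether the round is skipped is then determined. Let $\tilde\theta^t=0$ if it is skipped and $\tilde\theta^t=\theta^t$ otherwise, so that $\mathbb E\hat\theta^t=\tilde\theta^t$.

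Consider $u=v\pm\hat\theta^t$ for any fixed $v\in\Theta$. Since $v^\top M_0v\le1$, we have $vv^\top\preceq C^0\preceq\bar C_j$. In an unskipped round, $M(p^t)^{-1}\preceq C^t\preceq2\bar C_j$. Together with (5), this gives
$$\mathbb E\hat\theta^t(\hat\theta^t)^\top\preceq4\bar C_j,\qquad \|\hat\theta^t\|^2_{\bar C_j^{-1}}\le54\ell\sqrt{dT},\qquad \|\hat\theta^t\|_{\mathcal X}\le9\sqrt{\ell dT}.$$
These bounds hold trivially in skipped rounds. By (6),
$$\mathbb Euu^\top\preceq10\bar C_j,\qquad \|u\|^2_{\Omega^{-1}}=O\big(d^{3/2}\ell^2/\sqrt T\big)\le(2\ell)^{-2},\qquad \|u\|_{\mathcal X}\le T .$$
Also $\operatorname{tr}(10\,\Omega^{-1}\bar C_j)\le d/(4n)\le1/4$. So Lemma 2 applies with $C=10\bar C_j$, $q=2\ell$ and $U=T$. Its error term is at most $1/T$, and $\Omega+4C$ is exactly the covariance before the removal in step 2 of the algorithm.

**Step 5: Summation.** Step 5 of the algorithm adds the linear part $u=w^t+\hat\theta^t$ and the constant $\alpha\delta^t-\langle w^t,m^t\rangle$ to $L$. Apart from refills, the expected increase of the potential in round $t$ is therefore at most
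$$\langle\tilde\theta^t,\mu^t\rangle-\|m^t-\mu^t\|_*+\alpha\delta^t+1/T\ \le\ \langle\tilde\theta^t,m^t\rangle+\alpha\delta^t+1/T .$$

The initial potential is $\alpha d$. By Jensen's inequality, the final potential is at least the maximum of the final score $\sum_t\langle\hat\theta^t,\cdot\rangle+\alpha\lambda^T-P$. Using (5) and (7),
$$\mathbb E\max_x\Big[\sum_t\langle\hat\theta^t,x\rangle+P(x)\Big]\le\mathbb E\sum_t\langle\tilde\theta^t,x^t\rangle+2\alpha d\ell+K+1.\tag{8}$$

Now apply the same argument to an auxiliary score, using the same matrices $\Omega$. This score starts at zero, receives the same penalties, and has centered increments $u=\tilde\theta^t-\hat\theta^t$. We obtain
$$\mathbb E\max_x\Big[\sum_t\langle\tilde\theta^t-\hat\theta^t,x\rangle-P(x)\Big]\le K+1.\tag{9}$$

Add (8) and (9), and account for the skipped rounds and the truncation of the noise. The regret is at most
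$$2\alpha d\ell+2K+2d\ell+6=O\big(\ell^{3/2}\sqrt{d\kappa T}\big).$$

Since $d^2\le\sqrt{dT}$, Propositions 1 and 2 give $\kappa\sqrt T=O(R^{\rm sto}_T)$. This proves the first inequality in (3). The second follows from $d\sqrt T\le50\sqrt d\,R^{\rm sto}_T$. ∎

### Proof of Lemma 3

Let $\theta$ be the true parameter. Call $\vartheta$ *$\epsilon$-accurate* if $|\langle\vartheta-\theta,x\rangle|\le(\Delta_\theta(x)+\epsilon)/4$ on $\mathcal X$. The optimal values under $\vartheta$ and $\theta$ then differ by at most $\epsilon/4$. Hence, for every $\eta\ge\epsilon$,
$$\tfrac12(\Delta_\theta+\eta)\le\Delta_\vartheta+\eta\le\tfrac32(\Delta_\theta+\eta).\tag{10}$$
The estimate $0$ is $4$-accurate. We describe a phase that halves $\epsilon$.

For each $\eta\in\{\epsilon,2\epsilon,4\epsilon,\dots,8\}$, take the two sets supplied for $(\vartheta,\eta)$. For each such set $S$, let $\omega(s)=\Delta_\vartheta(s)+\eta$. Let $p$ be the Kiefer–Wolfowitz distribution for $\{s/\sqrt{\omega(s)}:s\in S\}$. Play each $s$ exactly $\lceil Bp(s)/\omega(s)\rceil$ times, where $B=c_1\Gamma^2/\eta$ and $c_1$ is a large constant. By (10), this incurs regret at most $2B+2d^2$.

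Let $\vartheta'$ be the least-squares estimate from all observations in the phase. It is well defined, because $\Delta_\vartheta\le8$ on $\mathcal X$ and so the sets for $\eta=8$ span $\mathbb R^d$. Its error at $s\in S$ is a centered Gaussian with variance at most $\omega(s)\dim(\operatorname{span}S)/B$. For large $c_1$, with probability at least $1-T^{-2}$,
$$|\langle\vartheta'-\theta,s\rangle|\le\sqrt{\eta\,\omega(s)}/480\le\omega(s)/480\qquad\text{for all }s\in S .$$

Suppose this holds for all the sets. Given $x$, choose the smallest scale $\eta\ge\Delta_\vartheta(x)$. By (10), $\eta\le3(\Delta_\theta(x)+\epsilon)$. The representation of $x$ at this scale gives
$$|\langle\vartheta'-\theta,x\rangle|\le20\eta/480\le(\Delta_\theta(x)+\epsilon)/8 .$$
So $\vartheta'$ is $(\epsilon/2)$-accurate.

Run phases until $\epsilon\le\Gamma/\sqrt T$ or the horizon ends. Then play a maximizer of the estimate, whose true gap is at most $\epsilon$ by (10). There are $O(\ell)$ phases, and a phase costs $O(\Gamma^2/\epsilon+d^2\ell)$. The total failure probability is $O(\ell^2/T^2)$. Summing proves the bound. ∎

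### Proof of Theorem 2

Every action satisfies $\|x\|_1\le d$. Suppose $x\in F_j$ and the parent of a node $I$ contains a block of index at most $j$. Then every member of $\mathcal R(j)$ that meets $I$ lies inside $I$, where $\mathcal R(J+1)$ is empty. Consequently,
$$\|x_I\|_1=|I|-\mathbf 1\{I\text{ contains block }j\}.\tag{11}$$

**Stochastic upper bound.** We verify the hypothesis of Lemma 3. Fix $\vartheta$ and $\epsilon$, write $\Delta=\Delta_\vartheta$, and let $\sigma_i=\operatorname{sign}\vartheta_i$, with $\operatorname{sign}0=1$.

Let $S_1$ consist of the actions whose nonzero entries outside the probes agree with $\sigma$. There are at most $1+d(2d)^{bh}$ of these. If $\Delta(x)\le\epsilon$, then each nonzero entry $x_i$ outside the probes with $|\vartheta_i|>\epsilon$ equals $\sigma_i$. Otherwise, flipping it would give an action better by more than $2\epsilon$.

If all $|\vartheta_i|>\epsilon$, every such $x$ belongs to $S_1$, and we take $S_2=S_1$. Otherwise, let $j_0$ be the first block containing a coordinate $i_0$ with $|\vartheta_{i_0}|\le\epsilon$. Actions in $F_j$ with $j<j_0$ and gap at most $\epsilon$ still belong to $S_1$.

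Let $\mathcal Z$ be the set of vectors in $\{0,\pm1\}^k$ with exactly one zero. Let $\mathcal Y$ be the product, over $I\in\mathcal R(j_0)$, of the $\ell_1$ balls of radius $|I|$. This is the convex hull of the tuples of probes. Write $[z,y]$ for the vector equal to $\sigma$ before block $j_0$, to $z\in\mathcal Z$ on that block, and to $y\in\mathcal Y$ afterwards.

Choose a maximizer $z^*\in\mathcal Z$ of $\vartheta$ whose signs agree with $\sigma$, and a maximizing tuple of probes $y^*$. Let $S_2=\{[z,y^*]:z\in\mathcal Z\}$. It has at most $k2^k$ elements and spans at most $k+1$ dimensions.

If $\Delta([z,y])\le2\epsilon$, then each term on the right of
$$[z,y]=[z^*,y]+[z,y^*]-[z^*,y^*]$$
has gap at most $2\epsilon$. The first term is a convex combination of members of $S_1$, and the other two belong to $S_2$. Since $\Delta$ is affine, this representation costs at most $9\epsilon$. In particular, it covers the actions in $F_{j_0}$ with gap at most $\epsilon$.

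Finally, let $x\in F_j$ with $j>j_0$ and $\Delta(x)\le\epsilon$. Let $x'$ be $x$ with coordinate $i_0$ set to zero. By (11), $x'$ has the form $[z,y]$, and its gap is at most $2\epsilon$. If any such action exists, fix one, call it $g$, and add it to $S_1$. Both $x-x'$ and $g-g'$ equal $\pm e_{i_0}$, so $x=x'\pm(g-g')$. This representation costs at most $9\epsilon+2\epsilon+9\epsilon=20\epsilon$.

Lemma 3 thus applies with $\Gamma^2=O(k^2+bhd\ell)$. Its additive term is absorbed because $T\ge(2d)^7$.

**Oblivious lower bound.** Draw $\sigma$ uniformly from $\{\pm1\}^d\subset\mathcal X_{k,b,h}$. Use $J$ phases of $n=\lfloor T/J\rfloor$ rounds each, with zero reward vectors in any remaining rounds. Set $\epsilon=1/(2\sqrt n)$.

In phase $j$, let $P_r$ be the union of the left siblings of the depth-$r$ node on the path from the root to leaf $j$. The sets $P_1,\dots,P_h$, some possibly empty, partition the coordinates before block $j$ from left to right. The reward vector in this phase is
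$$\theta_i=\begin{cases}A_r\sigma_i,& i\in P_r,\\ \epsilon\sigma_i,& i\text{ in block }j,\\ 0,&\text{otherwise,}\end{cases}\qquad\text{where } A_r=\epsilon d^2(2d)^{h-r}.$$
It lies in $\Theta$, since $\|\theta\|_{\mathcal X}\le dA_1\le\epsilon(2d)^{h+2}\le1$.

Write $x_{[j]}$ for block $j$ of $x$. Then
$$\langle\theta,\sigma-x\rangle=\epsilon k-\epsilon\langle\sigma_{[j]},x_{[j]}\rangle+W(x),\qquad W(x)=\sum_rA_r\big(|P_r|-\langle\sigma_{P_r},x_{P_r}\rangle\big).$$
We claim that every action satisfies
$$W(x)\ge\tfrac\epsilon2\big(\|x_{[j]}\|_2^2-k\big).\tag{12}$$

If $x$ agrees with $\sigma$ before block $j$, then $W(x)=0$ and no probe covers block $j$. So (12) holds.

Otherwise, let $P_r$ be the first set on which they differ. Since $x$ has no zero before $P_r$, identity (11) applies to the nodes forming $P_r$. Thus either $\|x_{P_r}\|_1=|P_r|-1$, or $x_{P_r}$ is a sign vector different from $\sigma_{P_r}$. In both cases the $r$-th term of $W$ is at least $A_r$. The later terms, if any, sum to at least $-A_{r+1}\|x\|_1\ge-A_r/2$. Hence $W(x)\ge\epsilon d^2/2$, which proves (12).

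Let $\mathcal H$ be the history through phase $j$, and let $Q=\mathbb E\sum_t\|x^t_{[j]}\|_2^2$. Here and below, sums run over that phase. For $i$ in block $j$, put $\beta_i=\mathbb E[\sigma_i\mid\mathcal H]$. Then
$$\mathbb E\beta_i^2\le2I(\sigma_i;\mathcal H)\le2I(\sigma_i;\mathcal H\mid\sigma_{-i})\le\epsilon^2\,\mathbb E\sum_t(x_i^t)^2 .$$
The first inequality is Pinsker's, and the second uses independence of the signs. The third bounds the information by the divergence to the environment with $\sigma_i$ replaced by zero, and applies the chain rule. By Cauchy–Schwarz,
$$\mathbb E\Big\langle\sigma_{[j]},\sum_tx^t_{[j]}\Big\rangle=\mathbb E\Big\langle\beta,\sum_tx^t_{[j]}\Big\rangle\le\epsilon\sqrt Q\cdot\sqrt{nQ}=Q/2 .$$

By (12), the expected regret against $\sigma$ in phase $j$ is therefore at least
$$\epsilon kn-\epsilon Q/2+\epsilon(Q-kn)/2=k\sqrt n/4 .$$
The comparator $\sigma$ is the same in every phase. Summing over phases and using $n\ge T/(2J)$ gives regret at least $k\sqrt{JT}/(4\sqrt2)\ge\sqrt{dkT}/6$, averaged over $\sigma$. Each value of $\sigma$ defines an oblivious reward sequence, so the bound holds for at least one such sequence. ∎
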